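\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\sA}{{\mathcal A}}
\newcommand{\sD}{{\mathcal D}}
\newcommand{\sE}{{\mathcal E}}
\newcommand{\sF}{{\mathcal F}}
\newcommand{\sL}{{\mathcal L}}
\newcommand{\sM}{{\mathcal M}}
\newcommand{\sO}{{\mathcal O}}
\newcommand{\sR}{{\mathcal R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\centerline{{\Large \bf The number of unstable modes of a fluid-solid}}
\vspace{2mm}
\centerline{{\Large \bf interaction model}}
\vspace{8mm}

\noindent
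\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small {\bf Abstract:}
We study an undamped elastic body immersed in a viscous incompressible fluid, in a smooth bounded three-dimensional container, with a static interface and equal densities. The fluid equations are linearized about $\kappa v$, where $v$ is a smooth solenoidal field and $\kappa\ge1$ is a Reynolds number. We prove that the number $N(\kappa)$ of unstable eigenvalues of this Oseen-Lam\'e system is finite, and we bound its growth in terms of the trace of $v$ on the interface. It is at most $e^{C\kappa}$ in general, at most $e^{C\sqrt\kappa}$ if the trace is tangential, and at most polynomial if the trace vanishes. For a ball and suitable flows both exponential orders are attained, although the fluid alone has $O(\kappa^3)$ unstable modes. Among convex solids with analytic boundary of positive curvature, those of constant width are exactly the ones for which $N(\kappa)$ fails to be polynomially bounded for some $v$.
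}

\section{Introduction}
When a viscous flow is linearized about a steady state, the number of eigenvalues in the right half-plane is a basic measure of its complexity. It is, for instance, the dimension of the subsystem on which a stabilizing feedback has to be designed; see \cite{barbu-trig}. In a bounded region with rigid walls this number is finite, and it grows at most like a power of the Reynolds number. We ask what becomes of these two facts when an undamped elastic body is immersed in the fluid.

Our model is the one studied by Bucci and Lasiecka in \cite{bucci-las}: the Oseen equations about a smooth solenoidal field $v$, coupled with the Lam\'e system across a static interface. Its well-posedness rests on \cite{barbu-etal}. The regularity of its boundary traces and the associated Riccati theory were developed in \cite{las-tuff,bucci-las}, on finite time intervals, where the convective term is a perturbation of lower order. The companion works \cite{bucci-las-cvpde,bucci} deal with $v=0$.

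For $v=0$ there are no unstable modes. The spectral analysis of that case is due to Avalos and Triggiani \cite{avalos-trig-1,avalos-trig-2}, who found that the resolvent is not compact and that special solids, such as the ball, carry undamped oscillations. Nonlinear stability of the state of rest, for a damped solid, is studied in \cite{ingimarson-kukavica}. Instabilities caused by a nonzero flow are well known for compliant walls \cite{kumaran}, and flow-induced oscillations of a spring-mounted rigid body are analyzed in \cite{bonheure-etal}. We know of no bound on the number of unstable eigenvalues of the Oseen-Lam\'e system, nor of a proof that it is finite. Finiteness is not evident: the solid has infinitely many modes which the fluid damps very weakly, and each of them might draw energy from the flow.

We replace $v$ by $\kappa v$ and prove that the number $N(\kappa)$ of unstable eigenvalues is always finite. The bounds we obtain depend on the trace of $v$ on the interface. They are $e^{C\kappa}$ for an arbitrary trace, $e^{C\sqrt\kappa}$ for a tangential trace, and a power of $\kappa$ for a vanishing trace. The first two are sharp, up to the constant in the exponent, when the solid is a ball. Growth of this kind is a geometric resonance. For a convex solid with analytic boundary of positive curvature, superpolynomial growth occurs for some $v$ if and only if the solid has constant width. The lower bounds concern flows which slip along the interface or cross it, as the model of \cite{bucci-las} permits. They use the fact that in this model the two densities are equal.

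The mechanism is as follows. In an unstable mode of high frequency the fluid motion is almost potential. A potential motion can receive energy from the background flow only through the interface. It must also almost adhere to the outer wall, which unique continuation allows only up to an exponentially large frequency. Below that frequency it can be sustained by pressure waves bouncing along the double normals of the solid, and in a body of constant width every normal is double.

Several tools are borrowed. Testing against plane waves and applying stationary phase is the method of Berenstein \cite{berenstein} for the Pompeiu problem; see also \cite{vogelius}. Lemma~\ref{l:cauchy} is a logarithmic stability estimate of a familiar type ({\em cf}.~\cite{phung}), which we derive from Almgren's frequency function \cite{garofalo-lin}. The reduction in Section~\ref{s:lower} is a Grushin problem \cite{sjostrand-zworski}. Describing a cluster of frequencies by an operator attached to a family of closed rays is in the spirit of \cite{weinstein}.

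\smallskip
The paper is organized as follows. Section~\ref{s:setting} introduces the model, states the results, and provides two estimates for the fluid component. The upper bounds are proved in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}. Section~\ref{s:control} comments on the implications for control.

\section{The mathematical model, statement of the main results}
\label{s:setting}

\subsection{The PDE problem}
Let $\Omega$ and $\Omega_s$ be bounded $C^\infty$ domains in $\mathbb R^3$ such that $\overline{\Omega}_s\subset\Omega$ and $\Omega_f:=\Omega\setminus\overline\Omega_s$ is connected. Set $\Gamma_s=\partial\Omega_s$ and $\Gamma_f=\partial\Omega$. The outward unit normal of $\Omega_f$ is $\nu$, and on $\Gamma_s$ we write $n=-\nu$ for the normal pointing into the fluid. Fix a real field $v\in C^\infty(\overline\Omega_f)$ with $\dv v=0$, and put
\[
\sL u=(v\cdot\nabla)u+(u\cdot\nabla)v,\quad
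\epsilon(u)=\tfrac12(\nabla u+\nabla u^T),\quad
\sigma(w)=\lambda(\dv w)I+2\mu\,\epsilon(w),
\]
with $\lambda,\mu>0$. For $\kappa\ge1$, the velocity $u$, the pressure $p$ and the displacement $w$ satisfy
\begin{equation}\label{e:pde}
\begin{cases}
u_t-\dv\epsilon(u)+\kappa\sL u+\nabla p=0,\quad \dv u=0 & \text{in }\Omega_f,\\
w_{tt}-\dv\sigma(w)=0 & \text{in }\Omega_s,\\
u=0 & \text{on }\Gamma_f,\\
w_t=u,\quad \sigma(w)\nu=\epsilon(u)\nu-p\nu & \text{on }\Gamma_s.
\end{cases}
\end{equation}
The speed of pressure waves in the solid is $c_p=\sqrt{\lambda+2\mu}$.

\subsection{Functional setting, the eigenvalue problem}
All spaces are complex. The $L_2$ inner products on $\Omega_f$, $\Omega_s$, $\Omega$, $\Gamma_s$ are $(\cdot,\cdot)_f$, $(\cdot,\cdot)_s$, $(\cdot,\cdot)_\Omega$, $\langle\cdot,\cdot\rangle$. We write
\[
\|\cdot\|_r=\|\cdot\|_{H^r(\Omega_f)},\qquad |\cdot|_r=\|\cdot\|_{H^r(\Gamma_s)},\qquad
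\|\cdot\|_D=\|\cdot\|_{L_2(D)}\ \text{ for a set }D.
\]
Thus $\|U\|_1$ measures only the fluid part of a field $U$ defined on $\Omega$. Positive constants $C,c$ may depend on the domains and on $\lambda,\mu,v$, but not on $\kappa$. Powers of $\kappa$ will often be harmless, and we adopt the convention that
\begin{center}
{\em $X\lesssim X'$ and $X=\sO(X')$ mean $|X|\le C\kappa^CX'$.}
\end{center}
The symbol $O$ keeps its usual meaning. Let
\begin{align*}
H&=\{u\in L_2(\Omega_f):\ \dv u=0,\ u\cdot\nu|_{\Gamma_f}=0\},\\
V&=\{u\in H^1(\Omega_f):\ \dv u=0,\ u|_{\Gamma_f}=0\},\qquad V_0=V\cap H_0^1(\Omega_f),\\
W&=\{U\in H_0^1(\Omega):\ \dv U=0\text{ in }\Omega_f\},
\end{align*}
and let $a(U,\Psi)=(\epsilon(U),\epsilon(\Psi))_f+\kappa(\sL U,\Psi)_f$.

Problem \eqref{e:pde} defines a $C_0$-semigroup on $Y=H\times H^1(\Omega_s)\times L_2(\Omega_s)$; see \cite{barbu-etal,las-tuff}. In variational terms its generator $\sA_\kappa$ is given as follows. A state $y=(u,w,z)\in Y$ is in $\sD(\sA_\kappa)$, with $\sA_\kappa y=(u',z,z')\in Y$, if the field $U$ equal to $u$ in $\Omega_f$ and to $z$ in $\Omega_s$ belongs to $W$ and
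\[
(u',\Psi)_f+(z',\Psi)_s=-a(U,\Psi)-(\sigma(w),\epsilon(\Psi))_s\qquad\forall\,\Psi\in W.
\]
For $\re\zeta>0$ define
\begin{equation}\label{e:b}
b_\zeta(U,\Psi)=\zeta(U,\Psi)_\Omega+\zeta^{-1}(\sigma(U),\epsilon(\Psi))_s+a(U,\Psi).
\end{equation}
The equation $(\zeta-\sA_\kappa)y=(f_1,f_2,f_3)$ amounts to $w=(z+f_2)/\zeta$ and
\begin{equation}\label{e:resolvent}
b_\zeta(U,\Psi)=(f_1,\Psi)_f+(f_3,\Psi)_s-\zeta^{-1}(\sigma(f_2),\epsilon(\Psi))_s\qquad\forall\,\Psi\in W.
\end{equation}
In particular, $\zeta$ is an eigenvalue if and only if $b_\zeta(U,\cdot)=0$ for some $U\ne0$. We call such $\zeta$ an {\em unstable eigenvalue}, and $U$ an {\em unstable mode}. We denote by $N(\kappa)$ the sum of the algebraic multiplicities of the unstable eigenvalues.

Three identities will be used repeatedly. For $U\in W$ and $u\in H^1(\Omega_f)$,
\begin{align}
\re b_\zeta(U,U)&=\re\zeta\,\big(\|U\|_\Omega^2+|\zeta|^{-2}(\sigma(U),\epsilon(U))_s\big)+\re a(U,U),\label{e:energy}\\
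\re(\sL u,u)_f&=\frac12\int_{\partial\Omega_f}(v\cdot\nu)|u|^2+(\epsilon(v)u,u)_f.\label{e:production}
\end{align}
If $h\in H^1(\Omega_f)$ is the gradient of a harmonic function and $h\cdot\nu=0$ on $\Gamma_f$, then $\sL h=\nabla(v\cdot h)+\curl v\times h$. Since $h\times\bar h$ is purely imaginary,
\begin{equation}\label{e:potential}
\re(\sL h,h)_f=\re\langle v\cdot h,h\cdot\nu\rangle .
\end{equation}

Finally, $\sE(g_s,g_f)$ denotes the solution of the stationary Stokes system in $\Omega_f$ with Dirichlet data $g_s$ on $\Gamma_s$ and $g_f$ on $\Gamma_f$, of zero total flux. The map $\sE$ is bounded from $H^{r-1/2}(\partial\Omega_f)$ to $H^r(\Omega_f)$ for $r=1,2$ and, by transposition, from $L_2(\partial\Omega_f)$ to $L_2(\Omega_f)$.

\subsection{New results: the size of the unstable spectrum}

\begin{theorem}[Finiteness, upper bounds]\label{t:upper}
For every $\kappa\ge1$, the spectrum of $\sA_\kappa$ in $\{\re\zeta>0\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. Moreover:
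\begin{enumerate}
\item $N(\kappa)\le e^{C\kappa}$.
\item If $v\cdot n\le0$ on $\Gamma_s$, in particular if $v$ is tangent to $\Gamma_s$, then $N(\kappa)\le e^{C\sqrt\kappa}$.
\item If $v\cdot n\le 0$ and $v\times n=0$ on $\Gamma_s$, in particular if $v|_{\Gamma_s}=0$, then $N(\kappa)\le C\kappa^C$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness for the ball]\label{t:ball}
Let $\Omega_s$ be the unit ball, the container $\Omega$ being arbitrary.
\begin{enumerate}
\item If $v\cdot n>0$ on $\Gamma_s$, then $N(\kappa)\ge e^{c\kappa}$ for all large $\kappa$.
\item Suppose that $v$ is tangent to $\Gamma_s$, that near $\Gamma_s$ it is invariant under rotations about the $x_3$-axis, and that its surface divergence $\dv_\Gamma v$ is positive on the equator. Then $N(\kappa)\ge e^{c\sqrt\kappa}$ for all large $\kappa$.
\end{enumerate}
\end{theorem}

For a convex solid let $\varrho(\theta)=\max_{x\in\Gamma_s}x\cdot\theta$ be the support function, and let $\beta(\theta)=\varrho(\theta)+\varrho(-\theta)$ be the width in the direction $\theta\in\mathbb S^2$.

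\begin{theorem}[The role of the shape]\label{t:shape}
Let $\Omega_s$ be convex, and let the Gauss curvature $K$ of $\Gamma_s$ be positive.
\begin{enumerate}
\item Suppose that for some $\alpha>0$
\begin{equation}\label{e:sublevel}
{\rm meas}\{\theta\in\mathbb S^2:\ |\nabla\beta(\theta)|<t\}\le Ct^\alpha\qquad\forall\,t>0.
\end{equation}
Then $N(\kappa)\le C\kappa^C$ for every $v$.
\item If $\beta$ is constant and $v\cdot n>0$ on $\Gamma_s$, then $\kappa^{-r}N(\kappa)\to\infty$ as $\kappa\to\infty$, for every $r$.
\end{enumerate}
Consequently, when $\Gamma_s$ is also real analytic, $N(\kappa)$ is polynomially bounded for every $v$ if and only if $\Omega_s$ is not of constant width.
\end{theorem}

The last assertion follows from the first two. Indeed, for analytic $\Gamma_s$ the function $|\nabla\beta|^2$ is analytic, and the sublevel sets of a nonzero analytic function obey a power bound. On the other hand, the source flow $v=(x-x_0)/|x-x_0|^3$ with $x_0\in\Omega_s$ has $v\cdot n>0$. Analytic bodies of constant width other than balls are obtained by taking $\varrho$ equal to $1$ plus a small spherical harmonic of degree three.

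\begin{remark}
The two parts of Theorem~\ref{t:ball} apply, respectively, to
\[
v=\frac{x}{|x|^3}\qquad\text{and}\qquad
v=\nabla\Big[\big(3|x|^2+2|x|^{-3}\big)\Big(\frac{x_3^2}{|x|^2}-\frac13\Big)\Big].
\]
Both are potential flows, hence steady solutions of the Navier-Stokes equations in $\Omega_f$ at every amplitude. The second has $\dv_\Gamma v=10$ on the equator.
\end{remark}

\begin{remark}\label{r:fluid}
The fluid alone, with the no-slip or the traction-free condition on $\Gamma_s$, has $O(\kappa^3)$ unstable eigenvalues for every $v$. This is the usual trace argument \cite{temam}. If $u_1,\dots,u_N$ is an $L_2$-orthonormal basis of the unstable space, then $\sum\re a(u_j,u_j)<0$, so that $cN^{5/3}\le\sum\|u_j\|_1^2\le C\kappa^2N$. The growth in Theorem~\ref{t:ball} is therefore an effect of the coupling.
\end{remark}

\subsection{Two estimates for the fluid component}
Let $P$ be the orthogonal projection of $L_2(\Omega_f)$ onto $H_0=\{u\in H: u\cdot\nu|_{\Gamma_s}=0\}$. It is bounded on $H^1(\Omega_f)$, and each $u\in V$ splits as
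\begin{equation}\label{e:helmholtz}
u=Pu+\nabla\varphi,\qquad \Delta\varphi=0\ \text{ in }\Omega_f,\qquad\partial_\nu\varphi=u\cdot\nu\ \text{ on }\partial\Omega_f .
\end{equation}

\begin{lemma}\label{l:vortical}
If $u\in V$ and $|(u,\psi)_f|\le\eta\|\psi\|_1$ for all $\psi\in V_0$, then
$\|Pu\|_0\le C\eta^{2/7}\|u\|_1^{5/7}$.
\end{lemma}

\begin{proof}
Let $A_0$ be the positive Dirichlet Stokes operator in $H_0$. One has $\sD(A_0^{1/2})=V_0$, and $\sD(A_0^{r})=H^{2r}(\Omega_f)\cap H_0$ for $0\le r<1/4$ by \cite{fujita-morimoto}. Hence $\|A_0^{-1/2}Pu\|_0\le C\eta$ and $\|A_0^{1/5}Pu\|_0\le C\|u\|_1$. Interpolate between these two bounds.
\end{proof}

\begin{lemma}\label{l:cauchy}
Let $h=\nabla\varphi$ with $\varphi$ harmonic in $\Omega_f$. If $\|h\|_1\le M\|h\|_0$ with $M\ge1$, then $\|h\|_0\le e^{CM}\|h\|_{\Gamma_f}$.
\end{lemma}

\begin{proof}
Normalize $\|h\|_0=1$. Let $\Omega^t=\{x\in\Omega_f:\dist(x,\partial\Omega_f)>t\}$, and fix $t_0>0$ so small that the distance is smooth in a collar of width $3t_0$. We first show that
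\begin{equation}\label{e:interior}
\|h\|_{\Omega^{t_0}}\ge e^{-CM}.
\end{equation}
We may assume $\|h\|^2_{\Omega^{t_0}}<1/2$. For $0<t\le2t_0$ set
\[
I(t)=\int_{\partial\Omega^t}|h|^2>0,\qquad
D(t)=\int_{\Omega^t}|\nabla h|^2=\re\int_{\partial\Omega^t}\partial_\nu h\cdot\bar h .
\]
Then $I'=-2D+O(I)$. By Rellich's identity and the Schwarz inequality,
\[
D'=-\int_{\partial\Omega^t}|\nabla h|^2=-2\int_{\partial\Omega^t}|\partial_\nu h|^2+O(D)\le-2D^2/I+CD .
\]
Therefore $(D/I)'\le CD/I$. Since $\int_0^{t_0}I>1/2$ and $\int_0^{t_0}D\le M$, there is $t_1\in(0,t_0)$ with
\[
I(t_1)\ge \frac{D(t_1)}{4M}+\frac1{4t_0}.
\]
On $[t_1,2t_0]$ we obtain $D/I\le CM$, then $(\log I)'\ge-CM$, and finally $I\ge e^{-CM}$. Integration over $(t_0,2t_0)$ gives \eqref{e:interior}.

Normalize $\varphi$ to have zero mean on a component $\Sigma$ of $\Gamma_f$. Then $\|\varphi\|_1\le C$, and the size $\eta=\|\varphi\|_{H^1(\Sigma)}+\|\partial_\nu\varphi\|_\Sigma$ of its Cauchy data is at most $C\|h\|_{\Gamma_f}$. The interior H\"older stability of the Cauchy problem \cite{alessandrini-etal} states that
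$\|\nabla\varphi\|_{\Omega^{t_0}}\le C\eta^\gamma(\eta+\|\varphi\|_1)^{1-\gamma}$,
with $C$ and $\gamma\in(0,1)$ depending only on the geometry. Together with \eqref{e:interior} this gives $\eta\ge e^{-CM}$.
\end{proof}

\section{Proof of the upper bounds}
\label{s:upper}
We first show that it suffices to bound the moduli of the unstable eigenvalues.

\begin{lemma}\label{l:count}
The spectrum of $\sA_\kappa$ in $\{\re\zeta>0\}$ consists of isolated eigenvalues of finite algebraic multiplicity. The total multiplicity of those with $|\zeta|\le R$ is at most $C(\kappa+R)^{26}$.
\end{lemma}

\begin{proof}
By Korn's inequality we may give $W$ the inner product
\[
(\epsilon(U),\epsilon(\Psi))_f+\big[(\sigma(U),\epsilon(\Psi))_s+(U,\Psi)_s\big].
\]
Let $B(\zeta)$ and $Q$ be the operators in $W$ representing $b_\zeta$ and the bracket. The restriction map $W\to H^1(\Omega_s)$ has closed range, namely the fields with zero flux through $\Gamma_s$. So the spectrum of $Q$ lies in $\{0\}\cup[q_0,1]$ for some $q_0>0$. We have
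\[
B(\zeta)=B_0(\zeta)+\zeta J_1+\kappa J_2-\zeta^{-1}J_3,\qquad B_0(\zeta)=I-Q+\zeta^{-1}Q,
\]
where $J_1,J_2,J_3$ represent $(U,\Psi)_\Omega$, $(\sL U,\Psi)_f$, $(U,\Psi)_s$. These three operators lie in the Schatten class $\mathfrak S_4$, because the singular values of the embedding $W\subset L_2(\Omega)$ are $O(j^{-1/3})$. The range of $J_3$ is orthogonal to $\ker Q$.

The inverse $B_0(\zeta)^{-1}$ is the identity on $\ker Q$ and equals $\zeta(\zeta(I-Q)+Q)^{-1}$ on $(\ker Q)^\perp$. Hence $J(\zeta)=B_0(\zeta)^{-1}B(\zeta)-I$ extends analytically to $\re\zeta>-q_0/2$, with
$\|J(\zeta)\|_{\mathfrak S_4}\le C(\kappa+|\zeta|)^2$.

Let $\zeta_0=C_0(\kappa+R)^2$ with $C_0$ large. Then $\re b_{\zeta_0}(U,U)\ge c\zeta_0^{-1}\|U\|_W^2$, so that $\|(I+J(\zeta_0))^{-1}\|\le C\zeta_0$. The regularized determinant satisfies $\log|\det_4(I+T)|\le C\|T\|_{\mathfrak S_4}^4$ \cite[Chapter~9]{simon}. Thus the analytic function
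\[
f(\zeta)={\det}_4\big[(I+J(\zeta_0))^{-1}(I+J(\zeta))\big]
\]
has $f(\zeta_0)=1$ and $\log|f|\le C\zeta_0^{12}$ in the disc $|\zeta-\zeta_0|\le\zeta_0+q_0/4$. By Jensen's formula it has at most $C\zeta_0^{13}$ zeros in the disc $|\zeta-\zeta_0|\le\zeta_0+q_0/8$. The latter disc contains $\{\re\zeta>0,\ |\zeta|\le R\}$.

By the analytic Fredholm theorem and \eqref{e:resolvent}, the resolvent of $\sA_\kappa$ is meromorphic in $\re\zeta>0$, with principal parts of finite rank. By \eqref{e:resolvent} again, the map $y\mapsto U$ sends Jordan chains of $\sA_\kappa$ to Jordan chains of $B(\cdot)$ and is injective on each eigenspace. So the algebraic multiplicity of an eigenvalue does not exceed its multiplicity as a characteristic value of $B(\cdot)$, which is its order as a zero of $f$ \cite{gohberg-sigal}.
\end{proof}

\noindent{\em Proof of Theorem~\ref{t:upper}.}
Let $U$ be an unstable mode with eigenvalue $\zeta$. By \eqref{e:energy}, $\re a(U,U)<0$. In particular $U$ does not vanish in $\Omega_f$, and we normalize $\|U\|_0=1$. Korn's inequality gives
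\begin{equation}\label{e:unstable}
c\|U\|_1^2\le-\kappa\re(\sL U,U)_f .
\end{equation}
Hence $\|U\|_1\le M$ with $M=C\kappa$. If $v\cdot n\le0$ on $\Gamma_s$, the boundary term in \eqref{e:production} is nonnegative and we may take $M=C\sqrt\kappa$.

Testing with $\psi\in V_0$, extended by zero, gives $|(U,\psi)_f|\lesssim|\zeta|^{-1}\|\psi\|_1$. Lemma~\ref{l:vortical} and the trace inequality $\|u\|^2_{\partial\Omega_f}\le C\|u\|_0\|u\|_1$ yield
\begin{equation}\label{e:almost-potential}
\|PU\|_0\lesssim|\zeta|^{-2/7},\qquad\|PU\|_{\partial\Omega_f}\lesssim|\zeta|^{-1/7}.
\end{equation}
Let $h=\nabla\varphi=U-PU$ as in \eqref{e:helmholtz}. Then $\|h\|_1\le CM$, and either $|\zeta|\lesssim1$ or $\|h\|_0\ge1/2$.

\smallskip\noindent
1 and 2. On $\Gamma_f$ we have $h=-PU$. If $\|h\|_0\ge1/2$, Lemma~\ref{l:cauchy} therefore gives $1\lesssim e^{CM}|\zeta|^{-1/7}$. In either case $|\zeta|\le e^{CM}$, and Lemma~\ref{l:count} proves finiteness and both bounds.

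\smallskip\noindent
3. Now $v=(v\cdot\nu)\nu$ on $\Gamma_s$ with $v\cdot\nu\ge0$, so \eqref{e:potential} gives $\re(\sL h,h)_f\ge0$. Applying \eqref{e:production} to $U$ and to $h$, and using \eqref{e:almost-potential}, we find
\[
\re(\sL U,U)_f=\re(\sL h,h)_f+\sO(|\zeta|^{-1/7}).
\]
Thus \eqref{e:unstable} implies $|\zeta|\lesssim1$, and Lemma~\ref{l:count} applies again.
\qed

\medskip
We shall need two known bounds for superpositions of plane waves. For $k\ge1$ and $A\in L_2(\mathbb S^2)$, the function $Z(x)=k\int_{\mathbb S^2}A(\theta)e^{ikx\cdot\theta}d\theta$ satisfies
\begin{equation}\label{e:herglotz}
\|Z\|_{\Omega_s}\le C\|A\|_{\mathbb S^2},\qquad |Z|_0\le Ck^{1/4}\|A\|_{\mathbb S^2}.
\end{equation}
The first is the Agmon-H\"ormander estimate \cite[Section~7.1]{hormander}. The second is the restriction estimate of Tataru and of Burq, G\'erard and Tzvetkov, in the form \cite[(4.5)]{galkowski-smith}.

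\medskip
\noindent{\em Proof of Theorem~\ref{t:shape}, part 1.}
Keep $\zeta$, $U$, $\varphi$ as in the previous proof. By conjugation we may assume $\omega:=\im\zeta\ge0$; set $k=\omega/c_p$. Since $\|U\|_\Omega\ge1$, \eqref{e:energy} gives
\begin{equation}\label{e:real-part}
\re\zeta\le\re\zeta\,\|U\|_\Omega\le\re\zeta\,\|U\|_\Omega^2\lesssim1 .
\end{equation}
By Lemma~\ref{l:count} it suffices to show that $k\lesssim1$. We may assume $k\ge1$ and $\|\nabla\varphi\|_0\ge1/2$.

\smallskip\noindent
1. For $f\in L_2(\Gamma_s)$ and $A\in L_2(\mathbb S^2)$ put
\[
\sF f(\theta)=k\int_{\Gamma_s}f(x)\,\theta\cdot n(x)\,e^{-ikx\cdot\theta}\,d\Gamma_s,\qquad
Z(x)=k\int_{\mathbb S^2}A(\theta)\,\theta\,e^{ikx\cdot\theta}\,d\theta .
\]
Then $\langle f,Z\cdot n\rangle=(\sF f,A)_{\mathbb S^2}$ and $\dv\sigma(Z)=-\omega^2Z$. Let $\|A\|_{\mathbb S^2}=1$ and $A\perp\sF1$, so that $Z$ has zero flux. Let $\Psi\in W$ equal $Z$ in $\Omega_s$ and $\sE(Z,0)$ in $\Omega_f$. By \eqref{e:herglotz},
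\[
\|\Psi\|_0\le Ck^{1/4},\qquad \|\Psi\|_1\le Ck^{3/4},\qquad |\sigma(Z)n|_0\le Ck^{5/4}.
\]
After an integration by parts in $\Omega_s$, the equation $b_\zeta(U,\Psi)=0$ reads
\[
\zeta(U,\Psi)_f=-(\zeta+\omega^2/\zeta)(U,Z)_s-\zeta^{-1}\langle U,\sigma(Z)n\rangle-a(U,\Psi).
\]
The right-hand side is $\sO(k^{3/4})$, by \eqref{e:real-part} and $|\zeta+\omega^2/\zeta|\le2\re\zeta$. Also
$(U,\Psi)_f=(PU,\Psi)_f-\langle\varphi,Z\cdot n\rangle$.
Since $2/7-1/4=1/28$, \eqref{e:almost-potential} gives $(\sF\varphi,A)_{\mathbb S^2}=\sO(k^{-1/28})$. This holds for all unit $A\perp\sF1$, so there is a constant $c_0\in\mathbb C$ such that $f=\varphi|_{\Gamma_s}+c_0$ satisfies
\begin{equation}\label{e:Ff}
\|\sF f\|_{\mathbb S^2}\lesssim k^{-1/28}.
\end{equation}
As $U$ has zero flux, $1/4\le\|\nabla\varphi\|_0^2=\langle f,U\cdot\nu\rangle$. Consequently
\begin{equation}\label{e:f-size}
1\lesssim|f|_0,\qquad |f|_{3/2}\le C(|f|_0+\|\nabla\varphi\|_1)\lesssim|f|_0 .
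\end{equation}

\smallskip\noindent
2. Let $\tilde f(\theta)$ be the value of $K^{-1/2}f$ at the point where $n=\theta$. Stationary phase \cite[Theorem~7.7.5]{hormander} gives
\[
\sF f(\theta)=2\pi i\,e^{-ik\varrho(\theta)}\big[\tilde f(\theta)+e^{ik\beta(\theta)}\tilde f(-\theta)\big]+R_kf(\theta),
\]
where $R_k$ has norm $O(k^{-1})$ from $H^6(\Gamma_s)\subset C^4(\Gamma_s)$ to $L_2(\mathbb S^2)$. By \eqref{e:herglotz} and duality its norm on $L_2(\Gamma_s)$ is $O(k^{1/4})$. By interpolation its norm on $H^{3/2}(\Gamma_s)$ is $O(k^{-1/16})$. By \eqref{e:Ff} and \eqref{e:f-size}, the bracket is therefore $\sO(k^{-1/28}|f|_0)$ in $L_2$. Its inner product with $\tilde f$ yields
\begin{equation}\label{e:f-osc}
|f|_0^2\lesssim k^{-1/28}|f|_0^2+\Big|\int_{\mathbb S^2}e^{ik\beta}g\Big|,\qquad g(\theta)=\tilde f(-\theta)\overline{\tilde f(\theta)}.
\end{equation}

\smallskip\noindent
3. We have $\|g\|_{L_\infty}+\|\nabla g\|_{L_1}\le C|f|^2_{3/2}\lesssim|f|_0^2$. For $0<t\le1$, split the integral with a smooth cutoff in the variable $|\nabla\beta|^2/t^2$. By \eqref{e:sublevel}, the part where $|\nabla\beta|<2t$ is $\sO(t^\alpha|f|_0^2)$. On the rest, where $|\nabla\beta|\ge t$, one integration by parts along $\nabla\beta/|\nabla\beta|^2$ gives $\sO(k^{-1}t^{-2}|f|_0^2)$. With $t=k^{-1/3}$, \eqref{e:f-osc} becomes
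$1\lesssim k^{-1/28}+k^{-\alpha/3}+k^{-1/3}$. Hence $k\lesssim1$.
\qed

\section{Proof of the lower bounds}
\label{s:lower}
Throughout this section $\Omega_s$ is convex, with $K>0$ and constant width $d$, and $\kappa$ is large. We shall choose a number $\rho=\rho(\kappa)$ which grows faster than every power of $\kappa$. For
\begin{equation}\label{e:k0}
k_0\in[\rho,2\rho]\quad\text{an odd multiple of }\pi/d,
\end{equation}
we shall find an unstable eigenvalue within $\sO(1/k_0)$ of $ic_pk_0$. These eigenvalues are distinct, so that $N(\kappa)\ge c\rho$. All estimates are uniform in $k_0$. Note that a quantity $\sO(k_0^{-\delta})$ with $\delta>0$ is smaller than every power of $1/\kappa$.

\subsection{Pressure waves}
For a function $g$ on $\Gamma_s$, let $Gg$ be the gradient of the harmonic function in $\Omega_f$ which equals $g$ on $\Gamma_s$ and has zero normal derivative on $\Gamma_f$. Then $\|Gg\|_r\le C|g|_{r+1/2}$ for $r\ge0$, and the map $g\mapsto Gg|_{\Gamma_f}$ is smoothing. The Dirichlet-to-Neumann map $\Lambda g=Gg\cdot\nu|_{\Gamma_s}$ is a self-adjoint pseudodifferential operator of order one, with $\Lambda1=0$.

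Let $\chi\in C^\infty(\overline\Omega_s)$ solve $\Delta\chi+k^2\chi=0$ with $k>0$, and let $\omega=c_pk$. The fields $\nabla\chi$ and $G\chi$ have the same tangential components on $\Gamma_s$. Their normal components differ by
\[
m(\chi):=\partial_n\chi+\Lambda\chi .
\]
If $\langle m(\chi),1\rangle=0$, we can therefore define $e=e(\chi)\in W$ by
\[
e=\nabla\chi\ \text{ in }\Omega_s,\qquad e=G\chi+q\ \text{ in }\Omega_f,\qquad q=\sE\big(m(\chi)n,-G\chi\big).
\]

\begin{lemma}\label{l:identity}
There is a field $\tau$ on $\Gamma_s$ with $|\tau|_0\le C\|e\|_2$ such that, for all $\Psi\in W$,
\begin{equation}\label{e:identity}
(\sigma(e),\epsilon(\Psi))_s=\omega^2(e,\Psi)_\Omega-\omega^2(q,\Psi)_f+\langle\tau,\Psi\rangle .
\end{equation}
Consequently,
\begin{equation}\label{e:star}
b_\zeta(e,\Psi)=\Big(\zeta+\frac{\omega^2}\zeta\Big)(e,\Psi)_\Omega-\frac{\omega^2}\zeta(q,\Psi)_f+\frac1\zeta\langle\tau,\Psi\rangle+a(e,\Psi).
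\end{equation}
The same formula holds with the two arguments exchanged in every term.
\end{lemma}

\begin{proof}
In $\Omega_s$ we have $\dv\sigma(\nabla\chi)=-\omega^2\nabla\chi$, and on $\Gamma_s$
\[
\sigma(\nabla\chi)n=-\omega^2\chi n+\tau,\qquad\tau_i=2\mu\sum_j(n_j\partial_i-n_i\partial_j)\partial_j\chi .
\]
The field $\tau$ contains only tangential derivatives of $\nabla\chi|_{\Gamma_s}=e|_{\Gamma_s}$, which gives its bound. Integrate by parts in $\Omega_s$ and use $-\langle\chi,\Psi\cdot n\rangle=(G\chi,\Psi)_f$.
\end{proof}

Thus $e$ is close to a free oscillation when $q$ is small. Constant width allows us to prescribe $m(\chi)$ to high accuracy. Identify $\Gamma_s$ with $\mathbb S^2$ through the Gauss map, so that multiplication by $K^{1/2}$ is unitary from $L_2(\mathbb S^2)$ onto $L_2(\Gamma_s)$. Let $X$ be the image of the even functions, and $\Pi$ the orthogonal projection onto $X$. It is bounded on each $H^r(\Gamma_s)$, and $\Pi1>0$. For real $t$ set
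\[
k(t)=k_0+\frac{2t}{dk_0},\qquad\omega(t)=c_pk(t).
\]

\begin{lemma}\label{l:waves}
There are a self-adjoint operator $S$ in $X$ and a Sobolev norm $|\cdot|_*$ on $\Gamma_s$, both depending only on the domains, with the following properties. Under the above identification, $S$ is an elliptic pseudodifferential operator of order two on the projective plane, with negative principal symbol. Put
\[
T_t=(S-t)\Pi+(I-\Pi).
\]
For $t=\sO(1)$ and $g\in C^\infty(\Gamma_s)$ there is a solution $\chi_t[g]$ of $\Delta\chi+k(t)^2\chi=0$, linear in $g$, such that
\begin{align}
&|\chi_t[g]-\Pi g|_3+|m(\chi_t[g])-T_tg|_2\lesssim k_0^{-1}|g|_*,\label{e:w1}\\
&\|\nabla\chi_t[g]\|_{\Omega_s}+k_0\|\partial_t\nabla\chi_t[g]\|_{\Omega_s}\lesssim k_0|g|_*,\label{e:w2}\\
&(\nabla\chi_t[g],\nabla\chi_t[g'])_s=\tfrac d4k_0^2\langle g,g'\rangle+\sO(k_0|g|_*|g'|_*)\quad\text{if }g,g'\in X.\label{e:w3}
\end{align}
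For the unit ball, $S=\frac12\Delta_{\mathbb S^2}+s_0+\Pi\Lambda\Pi$ on $X$, with a real constant $s_0$.
\end{lemma}

\begin{proof}
1. For $A\in C^\infty(\mathbb S^2)$ consider the solution of the Helmholtz equation
\[
\Xi_k[A](x)=\frac{ik}{4\pi}\int_{\mathbb S^2}A(\theta)e^{ik\Phi_x(\theta)}d\theta,\qquad\Phi_x(\theta)=x\cdot\theta-\varrho(\theta).
\]
Let $x(\theta)$ be the point of $\Gamma_s$ with normal $\theta$. A direction $\theta$ is critical for $\Phi_x$ exactly when $x$ lies on the line $x(\theta)+\mathbb R\theta$. Differentiating $\varrho(\theta)+\varrho(-\theta)=d$ gives $x(-\theta)=x(\theta)-d\,\theta$. By strict convexity the line therefore meets $\Gamma_s$ only at $x(\pm\theta)$. So for $x\in\Gamma_s$ the critical points are precisely $\pm n(x)$.

At $n(x)$ the critical value is $0$ and the Hessian is $-\mathsf R$, where $\mathsf R=\nabla^2\varrho+\varrho I$ is positive definite with determinant $1/K$. The other critical point is reduced to this one by $\Phi_x(-\theta)=-d-\Phi_x(\theta)$. With $A^*(\theta)=A(-\theta)$, stationary phase gives on $\Gamma_s$
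\begin{align*}
\Xi_k[A]&=\tfrac12K^{1/2}\big(A-e^{-ikd}A^*\big)+O(k^{-1}),\\
\partial_n\Xi_k[A]&=\tfrac{ik}2K^{1/2}\big(A+e^{-ikd}A^*\big)+\tfrac i2K^{1/2}\big(D_+A+e^{-ikd}D_-A^*\big)+O(k^{-1}).
\end{align*}
Here $D_\pm$ are differential operators of order two, independent of $k$, with principal parts $\mp\frac i2\mathsf R^{-1}\!:\!\nabla^2$. The critical values do not depend on $x$, so the Morse lemma with parameters makes the phase independent of $x$ near the critical points. The remainder bounds thus hold in $C^3(\Gamma_s)$, and they involve a fixed Sobolev norm of $A$.

\smallskip\noindent
2. Let $k=k(t)$, so that $e^{-ikd}=-1+2it/k_0+\sO(k_0^{-2})$. Set
\[
D=\tfrac i2K^{1/2}(D_+-D_-)K^{-1/2},
\]
an operator with principal part $\frac12\mathsf R^{-1}\!:\!\nabla^2$. If $A_1$ is even and $A_2$ is odd, the Cauchy data of $\chi=\Xi_k[A_1+A_2/(ik_0)]$ are
\[
\chi=K^{1/2}A_1+\sO(k_0^{-1}),\qquad\partial_n\chi=(D-t)K^{1/2}A_1+K^{1/2}A_2+\sO(k_0^{-1}).
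\]
We define $\chi_t[g]$ by the choice
\begin{equation}\label{e:amplitudes}
K^{1/2}A_1=\Pi g,\qquad K^{1/2}A_2=(I-\Pi)\big(g-(D+\Lambda)\Pi g\big).
\end{equation}
This gives \eqref{e:w1} with $S=\Pi(D+\Lambda)\Pi$, for a norm $|\cdot|_*$ of sufficiently high order. Compressing an operator to the even functions amounts to averaging it with its conjugate by the antipodal map. Hence $S$ is pseudodifferential on the projective plane, with negative principal symbol. The amplitudes do not depend on $t$, and $k'(t)=2/(dk_0)$. So the first bound in \eqref{e:herglotz} gives \eqref{e:w2}, as well as
\begin{equation}\label{e:w4}
\|\chi_t[g]\|_{\Omega_s}+k_0\|\partial_t\chi_t[g]\|_{\Omega_s}\lesssim|g|_* .
\end{equation}

\smallskip\noindent
3. Let $g,g'\in X$ have unit $|\cdot|_*$ norm, and let $\chi=\chi_t[g]$, $\chi'=\chi_{t'}[g']$. Green's formula and the symmetry of $\Lambda$ give
\begin{align}
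\big(k(t')^2-k(t)^2\big)(\chi,\chi')_s&=\langle m(\chi),\chi'\rangle-\langle\chi,m(\chi')\rangle\label{e:green}\\
&=\langle(S-t)g,g'\rangle-\langle g,(S-t')g'\rangle+\sO(k_0^{-1}).\nonumber
\end{align}
Taking $t=t'=0$ and letting $k_0\to\infty$ shows that $S$ is symmetric, hence self-adjoint by ellipticity. Taking $t'=t+1$ and using \eqref{e:w4} gives
\[
(\chi_t[g],\chi_t[g'])_s=\tfrac d4\langle g,g'\rangle+\sO(k_0^{-1}).
\]
One more integration by parts yields \eqref{e:w3}.

For the unit ball, $D$ commutes with rotations and has principal part $\frac12\Delta_{\mathbb S^2}$. So it differs from that operator by a constant, which is real since $S$ is symmetric.
\end{proof}

\subsection{Reduction to finite dimension}
Suppose that for each large $\kappa$ we are given, besides $\rho$, an interval $I=[t_-,t_+]$, a nonzero space $E\subset X$ with a smooth orthonormal basis $g_1,\dots,g_p$, and numbers $t_1,\dots,t_p\in I$. We assume the following.
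\begin{itemize}
\item[(H1)] $t_+\to-\infty$ as $\kappa\to\infty$, and $\dist(t_j,\partial I)\ge c$. The quantities $p$, $t_-$ and $|g_j|_*$ are $\sO(1)$.
\item[(H2)] $|(S-t_j)g_j|_2+|\langle g_j,1\rangle|+\|Gg_j\|_{H^2(\Gamma_f)}\lesssim\rho^{-2}$.
\item[(H3)] For $t\in I$, every $f\in C^\infty(\Gamma_s)$ can be written as $f=T_tg+f'$, with $g$ smooth, $f'\in E$ and $|g|_*+|f'|_0\lesssim|f|_*$.
\end{itemize}

We first arrange the flux condition. For $t\in[t_--1,t_+]$, \eqref{e:w1} gives
\[
\langle m(\chi_t[1]),1\rangle=-t|\Pi1|_0^2+O(1),
\]
which has modulus at least one. Call a pair $(g,t)$ {\em admissible} if $\langle T_tg,1\rangle=\sO(k_0^{-1}|g|_*)$. For such a pair there is a unique constant $c_g=\sO(k_0^{-1}|g|_*)$ for which $m(\chi_t[g+c_g])$ has zero mean. We set $e_t[g]=e(\chi_t[g+c_g])$. The correction does not affect \eqref{e:w1}, and
\begin{equation}\label{e:e-size}
\|e_t[g]\|_2+\|q\|_2+k_0^{-1}\|e_t[g]\|_\Omega\lesssim|g|_*,
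\end{equation}
where $q$ is the field associated with $e_t[g]$.

By (H2), the pairs $(g_j,t_j)$ and $(g_j,t_j-1)$ are admissible. Write $e_j=e_{t_j}[g_j]$, with associated field $q_j$ and frequency $\omega_j=\omega(t_j)$. Lemma~\ref{l:waves} and (H2) give
\begin{align}
&\|q_j\|_2+\|e_j-Gg_j\|_2\lesssim k_0^{-1},\qquad\|e_{t_j-1}[g_j]-e_j\|_\Omega\lesssim1,\label{e:ej}\\
&(e_j,e_i)_\Omega=\tfrac d4k_0^2\,\delta_{ij}+\sO(k_0).\label{e:gram}
\end{align}
For $g=\sum c_jg_j\in E$ put $e_g=\sum c_je_j$. We look for eigenvalues in the rectangle
\[
\sR=\big\{\zeta:\ k_0^{-2}\le\re\zeta\le\kappa^4k_0^{-2},\ \ \omega(t_-)\le\im\zeta\le\omega(t_+)\big\}.
\]

\begin{proposition}\label{p:reduction}
Assume {\rm (H1)--(H3)}. There is $\delta>0$ such that, for large $\kappa$, there exist sesquilinear forms $\sM_\zeta$ on $E$, analytic in $\zeta$ near $\sR$, with
\[
\sM_\zeta(g,g')=b_\zeta(e_g,e_{g'})+\sO(k_0^{-\delta}|g|_0|g'|_0),\qquad\zeta\in\sR .
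\]
Every $\zeta\in\sR$ at which $\sM_\zeta$ is degenerate is an eigenvalue of $\sA_\kappa$.
\end{proposition}

\begin{proof}
Let $W'=\{\Psi\in W:(\Psi,e_j)_\Omega=0\ \forall j\}$, and let $\zeta\in\sR$. For $\Psi\in W'$ and $e=e_j$, the first term of \eqref{e:star} vanishes. The second is $\sO(\|\Psi\|_0)$ by \eqref{e:ej}. In the last one we integrate by parts, moving all derivatives onto $e_j$. This gives
\begin{equation}\label{e:coupling}
|b_\zeta(e_j,\Psi)|+|b_\zeta(\Psi,e_j)|\lesssim\|\Psi\|_0+|\Psi|_0\lesssim\|\Psi\|_0^{1/2}\|\Psi\|_1^{1/2},\qquad\Psi\in W'.
\end{equation}
The main point is the following claim: if $U\in W'$ and $|b_\zeta(U,\Psi)|\le\eta\|\Psi\|_1$ for all $\Psi\in W'$, then
\begin{equation}\label{e:claim}
\|U\|_1+k_0^{-1}\|U\|_\Omega+k_0^{2\delta}\|U\|_0\lesssim\eta .
\end{equation}
We prove it in three steps, writing $M=\eta+\|U\|_1$.

\smallskip\noindent
1. Taking $\Psi=U$ and using \eqref{e:energy} with $\re\zeta\ge k_0^{-2}$, we get
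\begin{equation}\label{e:step1}
\|U\|_1\lesssim\eta+\|U\|_0,\qquad\|U\|_\Omega\lesssim k_0M .
\end{equation}
By \eqref{e:gram}, any $\Psi\in W$ is the sum of an element of $W'$ and of some $e_g$ with $|g|_0\lesssim k_0^{-1}\|\Psi\|_\Omega$. With \eqref{e:coupling} this gives
\begin{equation}\label{e:all-tests}
|b_\zeta(U,\Psi)|\lesssim M\big(\|\Psi\|_1+k_0^{-1}\|\Psi\|_\Omega\big)\qquad\forall\,\Psi\in W .
\end{equation}
Using $\Psi\in V_0$ and Lemma~\ref{l:vortical}, we find $\|PU\|_0\lesssim k_0^{-2/7}M$. Write $U=PU+\nabla\varphi$ in $\Omega_f$, with $\langle\varphi,1\rangle=0$. Then $|\varphi|_{3/2}\le CM$.

\smallskip\noindent
2. Let $(g,t)$ be admissible, and take $\Psi=e_t[g]$ in \eqref{e:all-tests}. The associated field $q$ is solenoidal and tangent to $\Gamma_f$, and $q\cdot n=m$ on $\Gamma_s$. Hence
\[
(U,q)_f=(PU,q)_f-\langle\varphi,m\rangle=-\langle\varphi,T_tg\rangle+\sO(k_0^{-2/7}M|g|_*).
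\]
Formula \eqref{e:star} and the bound \eqref{e:e-size} now give
\begin{equation}\label{e:moments}
|\langle\varphi,T_tg\rangle|\lesssim k_0^{-2/7}M|g|_*+k_0^{-1}\,|\zeta-i\omega(t)|\,|(U,e_t[g])_\Omega| .
\end{equation}

We use this inequality twice. First let $(g,t)=(g_j,t_j-1)$. Then $T_tg=g_j+\sO(k_0^{-2})$ and $|\zeta-i\omega(t)|\lesssim k_0^{-1}$. Since $U\in W'$, \eqref{e:ej} and \eqref{e:step1} give
\[
(U,e_t[g_j])_\Omega=(U,e_t[g_j]-e_j)_\Omega=\sO(k_0M).
\]
Therefore $\langle\varphi,g_j\rangle=\sO(k_0^{-2/7}M)$.

Next choose $t\in I$ with $\omega(t)=\im\zeta$, so that $|\zeta-i\omega(t)|\lesssim k_0^{-2}$. Given a smooth $f$ of zero mean, write $f=T_tg+f'$ as in (H3). The pair $(g,t)$ is admissible by (H2), because $\langle T_tg,1\rangle=-\langle f',1\rangle$. By \eqref{e:e-size} and \eqref{e:step1}, $(U,e_t[g])_\Omega=\sO(k_0^2M|g|_*)$. Combining \eqref{e:moments} with the bound on $\langle\varphi,g_j\rangle$, we obtain
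\[
|\langle\varphi,f\rangle|\lesssim k_0^{-2/7}M|f|_* .
\]

\smallskip\noindent
3. Since $\varphi$ has zero mean, the last inequality bounds a fixed negative Sobolev norm of $\varphi|_{\Gamma_s}$. Interpolation with $|\varphi|_{3/2}\le CM$ gives
$\|\nabla\varphi\|_0\le C|\varphi|_{1/2}\lesssim k_0^{-2\delta}M$
for a fixed $\delta\in(0,1/7)$. Thus $\|U\|_0\lesssim k_0^{-2\delta}M$. For large $\kappa$ this term can be absorbed in \eqref{e:step1}, so that $M\lesssim\eta$. This proves \eqref{e:claim}.

\smallskip
On $W'$ the form $b_\zeta$ is coercive up to a compact term, and it is injective by \eqref{e:claim}. So for each $g\in E$ there is a unique $U_g\in W'$, analytic in $\zeta$, with $b_\zeta(e_g+U_g,\Psi)=0$ for all $\Psi\in W'$. By \eqref{e:coupling} it satisfies \eqref{e:claim} with $\eta\lesssim|g|_0$. Define
\[
\sM_\zeta(g,g')=b_\zeta(e_g+U_g,e_{g'}).
\]
By \eqref{e:coupling} and \eqref{e:claim}, $b_\zeta(U_g,e_{g'})=\sO(k_0^{-\delta}|g|_0|g'|_0)$. If $\sM_\zeta(g,\cdot)=0$ with $g\ne0$, then $e_g+U_g$ is an unstable mode.
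\end{proof}

\subsection{Conclusion of the proofs}
We choose $E$ to consist of functions oscillating at a frequency $\ell$, where $c\sqrt\kappa\le\ell\le\kappa$.

{\em General body of constant width.} By Weyl's law, the number of eigenvalues of $S$ above $-T$ is asymptotic to a positive multiple of $T$. Hence $S$ has an eigenvalue in $[-3\ell^2,-2\ell^2]$. Also, there are points $t_-\in[-4\ell^2,-3\ell^2]$ and $t_+\in[-2\ell^2,-\ell^2]$ at distance at least $c$ from the spectrum. Let $E$ be the spectral subspace of $I=[t_-,t_+]$, with eigenpairs $(t_j,g_j)$. By ellipticity, for every real $r$,
\begin{equation}\label{e:frequency}
c_r\ell^r|g|_0\le|g|_r\le C_r\ell^r|g|_0,\qquad g\in E .
\end{equation}
Then (H1) is clear, and (H3) follows from the spectral theorem. By \eqref{e:frequency} with $r$ negative, the maximum $\varepsilon(\kappa)$ over $j$ of the left-hand side of (H2) decays faster than every power of $1/\kappa$. We take $\rho=(\varepsilon(\kappa)+e^{-\kappa})^{-1/2}$.

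{\em The unit ball.} Let $\ell$ be an even integer and let $E$ be the space of spherical harmonics of degree $\ell$, so that \eqref{e:frequency} holds again. Put $r_0=\dist(0,\Gamma_f)>1$ and $\rho=r_0^{\ell/2}$. Write $\Lambda=\Lambda_0+R$, where $\Lambda_0$ is the Dirichlet-to-Neumann map of the exterior of the ball; it equals $j+1$ on harmonics of degree $j$. The two harmonic extensions of $g$ differ by the solution of a mixed problem with data on $\Gamma_f$ only. Thus $R$ is smoothing and, for every $r\ge0$ and every unit $g\in E$,
\begin{equation}\label{e:exterior}
\big\|Gg-\nabla\big(|x|^{-\ell-1}g(x/|x|)\big)\big\|_r+|Rg|_r\lesssim r_0^{-\ell}=\rho^{-2}.
\end{equation}
By Lemma~\ref{l:waves}, $S=S_0+\Pi R\Pi$, where $S_0$ equals $s_0-j(j-1)/2$ on harmonics of even degree $j$. Take all $t_j$ equal to $t_*=s_0-\ell(\ell-1)/2$, and $I=[t_*-1,t_*+1]$. Then (H1) and (H2) hold. The other eigenvalues of $S_0$ are at distance at least $2\ell-4$ from $I$. A Neumann series in the norm $|\cdot|_*$ therefore inverts the compression of $S-t$ to $X\ominus E$, which gives (H3).

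In both cases we set $F(g,g')=a(Gg,Gg')$. For unit $g\in E$, \eqref{e:frequency} gives $\|Gg\|_0^2\le C\ell$ and $\|Gg\|_1^2\le C\ell^3$. In particular the norm of $F$ is $O(\kappa^3)$.

\medskip
\noindent{\em Proof of Theorem~\ref{t:ball}, part 1, and of Theorem~\ref{t:shape}, part 2.}
Let $v\cdot n>0$ on $\Gamma_s$, and let $g=\sum c_jg_j\in E$ with $|g|_0=1$. We have $|Gg|_0^2\ge|\nabla_\Gamma g|_0^2\ge c\ell^2$. By \eqref{e:production} and (H2),
\[
\re F(g,g)\le C\ell^3-c\kappa\ell^2+C\kappa\ell .
\]
Choose $\ell=\gamma\kappa+O(1)$ with a small fixed $\gamma>0$. Then $\re F(g,g)\le-c\kappa^3$.

By \eqref{e:identity}, \eqref{e:ej} and \eqref{e:gram}, both $\|e_g\|_\Omega^2$ and $|\zeta|^{-2}(\sigma(e_g),\epsilon(e_g))_s$ equal $\frac d4k_0^2+\sO(k_0)$ for $\zeta\in\sR$. Hence \eqref{e:energy} gives
\[
\re\sM_\zeta(g,g)=\tfrac d2k_0^2\re\zeta+\re F(g,g)+\sO(k_0^{-\delta}).
\]
This is negative on the left side of $\sR$ and positive on the right side. Next, $\zeta+\omega_j^2/\zeta=2(\zeta-i\omega_j)+\sO(k_0^{-3})$ on $\sR$, so \eqref{e:star} gives
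\[
\im\sM_\zeta(g,g)=\tfrac d2k_0^2\sum_j|c_j|^2(\im\zeta-\omega_j)+\sO(1).
\]
By (H1), this is at least $ck_0$ on the upper side of $\sR$ and at most $-ck_0$ on the lower side.

Let $\zeta_c$ be the centre of $\sR$. The form $(\zeta-\zeta_c)\langle\cdot,\cdot\rangle$ has the same four sign properties, so all its convex combinations with $\sM_\zeta$ are nondegenerate on $\partial\sR$. By the argument principle, $\det\sM_\zeta$ has $\dim E\ge1$ zeros in $\sR$. This holds for every $k_0$ as in \eqref{e:k0}, whence $N(\kappa)\ge c\rho$. In general $\rho$ grows faster than every power of $\kappa$, and for the ball $\rho\ge e^{c\kappa}$.
\qed

\medskip
\noindent{\em Proof of Theorem~\ref{t:ball}, part 2.}
Here $\re F$ need not be negative definite, and we use the symmetry instead.

\smallskip\noindent
1. Let $g$ be the normalized harmonic proportional to $(x_1+ix_2)^\ell$. Since $v$ is tangent to $\Gamma_s$, \eqref{e:potential} and \eqref{e:exterior} give
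\[
\re F(g,g)\le C\ell^3+\kappa\re\langle v\cdot\nabla_\Gamma g,\Lambda g\rangle
=C\ell^3-\frac{\kappa(\ell+1)}2\int_{\Gamma_s}(\dv_\Gamma v)|g|^2+o(1).
\]
As $\ell\to\infty$ the density $|g|^2$ concentrates on the equator. With $\ell=\gamma\sqrt\kappa+O(1)$ and $\gamma$ small, we get $\re F(g,g)\le-c\kappa^{3/2}$.

In the definition of $F$, replace $G$ by the exterior field in \eqref{e:exterior} and restrict the integrals to a shell $1<|x|<r_1$ in which $v$ is axisymmetric. The resulting form $F_0$ differs from $F$ by $\sO(e^{-c\ell})$. It is invariant under rotations about the axis, hence diagonal in the standard orthonormal basis of $E$. One of its $2\ell+1$ diagonal entries, say $f_0$, has $\re f_0\le-c\kappa^{3/2}$.

\smallskip\noindent
2. All the frequencies $\omega_j$ equal $\omega=\omega(t_*)$. For unit $g\in E$ let $\chi_g$ be the solution with $e_g=e(\chi_g)$, and $q_g$ the associated field. In \eqref{e:amplitudes} we have $A_1=g$ and $A_2=-(I-\Pi)Rg=\sO(k_0^{-2})$. By the Funk-Hecke formula, $\Xi_k[g]$ is the product of $g(x/|x|)$ and a radial function independent of $g$. In particular it has zero flux, and so $c_g=\sO(k_0^{-2})$. Using \eqref{e:exterior} once more, we find for unit $g,g'\in E$
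\[
\langle m(\chi_g),\chi_{g'}\rangle=\vartheta\langle g,g'\rangle+\sO(k_0^{-2}),\qquad\vartheta=\sO(k_0^{-1}).
\]
The left-hand side is Hermitian, by the first equality in \eqref{e:green}, so we may take $\vartheta$ real. Moreover,
\[
(q_g,e_{g'})_f=-\langle m(\chi_g),\chi_{g'}\rangle+(q_g,q_{g'})_f=-\vartheta\langle g,g'\rangle+\sO(k_0^{-2}).
\]
Put $\xi=k_0^2(\zeta-i\omega)-i\omega\vartheta$, so that $\re\xi=k_0^2\re\zeta$. Suppose that $\xi=\sO(1)$ and $1\le\re\xi\le\kappa^4$. Then $\zeta\in\sR$. Since $d=2$, Proposition~\ref{p:reduction}, \eqref{e:star} and \eqref{e:gram} give
\begin{equation}\label{e:reduced}
\sM_\zeta=\xi\langle\cdot,\cdot\rangle+F_0+\sO(e^{-c\ell}).
\end{equation}

\smallskip\noindent
3. Choose a circle with centre $-f_0$ and radius in $[1,2]$, at distance at least $c/\ell$ from all diagonal entries of $-F_0$. The disc it bounds lies in the region where \eqref{e:reduced} holds. On the circle, the inverse of the diagonal matrix $\xi+F_0$ has norm $O(\ell)$. The error in \eqref{e:reduced} can thus be removed by a homotopy which is nondegenerate on the circle, and $\det\sM_\zeta$ vanishes somewhere in the disc. Therefore $N(\kappa)\ge c\rho\ge e^{c\sqrt\kappa}$.
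\qed

\section{Implications for the control problem}
\label{s:control}
The Riccati theory of \cite{las-tuff,bucci-las} concerns a finite time horizon and is not affected by the instabilities found here. We note only that the semigroup, described in \cite{bucci-las} as one of contractions, has this property for a general $v$ only after a shift.

On an infinite horizon, the usual first step for linearized fluid equations is to separate the unstable part of the dynamics, as in \cite{barbu-trig}. Theorem~\ref{t:upper} shows that this step is available for \eqref{e:pde}. The Riesz projection gives an invariant splitting $Y=Y_+\oplus Y_-$, where $\dim Y_+=N(\kappa)$ and the spectrum on $Y_-$ lies in $\{\re\zeta\le0\}$. The dimension of $Y_+$ is polynomially bounded if the background flow adheres to the solid, or if the solid is as in part 1 of Theorem~\ref{t:shape}. In the two situations of Theorem~\ref{t:ball}, any finite-dimensional model which retains all the unstable eigenvalues has dimension at least $e^{c\kappa}$ and $e^{c\sqrt\kappa}$, respectively. The eigenvalues responsible have frequencies of order $\rho$ and growth rates at most $\kappa^4\rho^{-2}$, so the instability they cause is very slow.

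We have not addressed stabilizability itself, nor the best exponents in the polynomial bounds. We also do not know whether the growth is exponential for every analytic body of constant width; Theorem~\ref{t:shape} shows only that it is superpolynomial.

\begin{thebibliography}{99}
{\small
\bibitem{alessandrini-etal} G.~Alessandrini, L.~Rondi, E.~Rosset and S.~Vessella, The stability for the Cauchy problem for elliptic equations, {\em Inverse Problems} {\bf 25} (2009), 123004.

\bibitem{avalos-trig-1} G.~Avalos and R.~Triggiani, The coupled PDE system arising in fluid/structure interaction.~I. Explicit semigroup generator and its spectral properties, {\em Contemp. Math.} {\bf 440} (2007), 15--54.

\bibitem{avalos-trig-2} G.~Avalos and R.~Triggiani, Semigroup well-posedness in the energy space of a parabolic-hyperbolic coupled Stokes-Lam\'e PDE system of fluid-structure interaction, {\em Discrete Contin. Dyn. Syst. Ser.~S} {\bf 2} (2009), 417--447.

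\bibitem{barbu-etal} V.~Barbu, Z.~Gruji\'c, I.~Lasiecka and A.~Tuffaha, Existence of the energy-level weak solutions for a nonlinear fluid-structure interaction model, {\em Contemp. Math.} {\bf 440} (2007), 55--82.

\bibitem{barbu-trig} V.~Barbu and R.~Triggiani, Internal stabilization of Navier-Stokes equations with finite-dimensional controllers, {\em Indiana Univ. Math. J.} {\bf 53} (2004), 1443--1494.

\bibitem{berenstein} C.~A.~Berenstein, An inverse spectral theorem and its relation to the Pompeiu problem, {\em J. Analyse Math.} {\bf 37} (1980), 128--144.

\bibitem{bonheure-etal} D.~Bonheure, G.~P.~Galdi and F.~Gazzola, Flow-induced oscillations via Hopf bifurcation in a fluid-solid interaction problem, arXiv:2406.04198.

\bibitem{bucci} F.~Bucci, Improved boundary regularity for a Stokes-Lam\'e system, {\em Evol. Equ. Control Theory} {\bf 11} (2022), 325--346.

\bibitem{bucci-las-cvpde} F.~Bucci and I.~Lasiecka, Optimal boundary control with critical penalization for a PDE model of fluid-solid interactions, {\em Calc. Var. Partial Differential Equations} {\bf 37} (2010), 217--235.

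\bibitem{bucci-las} F.~Bucci and I.~Lasiecka, Regularity of boundary traces for a fluid-solid interaction model, arXiv:0912.4344.

\bibitem{fujita-morimoto} H.~Fujita and H.~Morimoto, On fractional powers of the Stokes operator, {\em Proc. Japan Acad.} {\bf 46} (1970), 1141--1143.

\bibitem{galkowski-smith} J.~Galkowski and H.~Smith, Restriction bounds for the free resolvent and resonances in lossy scattering, arXiv:1401.6243.

\bibitem{garofalo-lin} N.~Garofalo and F.-H.~Lin, Monotonicity properties of variational integrals, $A_p$ weights and unique continuation, {\em Indiana Univ. Math. J.} {\bf 35} (1986), 245--268.

\bibitem{gohberg-sigal} I.~C.~Gohberg and E.~I.~Sigal, An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e, {\em Math. USSR Sb.} {\bf 13} (1971), 603--625.

\bibitem{hormander} L.~H\"ormander, {\em The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

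\bibitem{ingimarson-kukavica} B.~Ingimarson and I.~Kukavica, Stability of both fixed and immersed fluid-elastic structure systems, arXiv:2612.20308.

\bibitem{kumaran} V.~Kumaran, Stability and the transition to turbulence in the flow through conduits with compliant walls, {\em J. Fluid Mech.} {\bf 924} (2021), P1.

\bibitem{las-tuff} I.~Lasiecka and A.~Tuffaha, Riccati theory and singular estimates for a Bolza control problem arising in linearized fluid-structure interaction, {\em Systems Control Lett.} {\bf 58} (2009), 499--509.

\bibitem{phung} K.-D.~Phung, Remarques sur l'observabilit\'e pour l'\'equation de Laplace, {\em ESAIM Control Optim. Calc. Var.} {\bf 9} (2003), 621--635.

\bibitem{simon} B.~Simon, {\em Trace Ideals and Their Applications}, 2nd ed., Amer. Math. Soc., 2005.

\bibitem{sjostrand-zworski} J.~Sj\"ostrand and M.~Zworski, Elementary linear algebra for advanced spectral problems, {\em Ann. Inst. Fourier} {\bf 57} (2007), 2095--2141.

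\bibitem{temam} R.~Temam, {\em Infinite-Dimensional Dynamical Systems in Mechanics and Physics}, 2nd ed., Springer, 1997.

\bibitem{vogelius} M.~Vogelius, An inverse problem for the equation $\Delta u=-cu-d$, {\em Ann. Inst. Fourier} {\bf 44} (1994), 1181--1209.

\bibitem{weinstein} A.~Weinstein, Asymptotics of eigenvalue clusters for the Laplacian plus a potential, {\em Duke Math. J.} {\bf 44} (1977), 883--892.
}
\end{thebibliography}

\end{document}
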